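# How Fair Is the Freshest Matching? Bounds on AoI Variance in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In wireless asynchronous federated learning, a server matches $M$ clients to $M$ unreliable channels in each round. Staleness is measured by the Age of Information (AoI), and fairness by the variance of the AoI across clients. Giving the $n$-th oldest client the $n$-th best channel minimizes staleness. We ask how much fairness this oldest-first matching gives up. The variance is not monotone in the ages, so existing optimality results do not apply. In extremely non-stationary channels, its cumulative AoI variance can be about $M/4$ times that of the fairest policy, and we determine the worst-case factor to within an additive $3/4$. In stationary channels the conflict almost disappears: the worst-case factor is $1+M^{-3/2+o(1)}$. The upper bound is uniform over all success probabilities and all causal policies, and an explicit construction shows that the exponent $3/2$ is exact. The guarantee extends to piecewise-stationary channels and to the case where the channel order must be learned.

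## I. Introduction

Federated learning trains a shared model from updates computed by distributed clients [1]. Over wireless links some uploads fail, and the affected clients fall behind the global model. Yang et al. [2] used AoI to quantify this staleness. Li et al. [3] proposed a two-stage design for non-stationary channels. A bandit algorithm first selects and ranks the channels. The clients are then sorted by a priority combining contribution and AoI, and are matched to the channels in that order. Their fairness metric is the variance of the AoI across clients, which they evaluate by simulation. It is natural to ask whether the matching that is best for staleness is also best for this metric.

Serving the oldest client first is well understood for monotone objectives. Kadota et al. [4] proved its optimality in symmetric broadcast networks. Sun et al. [5] covered all symmetric non-decreasing age penalties for a single exponential server. Multi-channel systems were studied in [6], [7]. For unknown channels, Fatale et al. [8] analyzed AoI regret, and Wang et al. [9] recently combined max-age scheduling with bandit learning on drifting channels. All these objectives increase with each age. The variance does not, because a policy can lower it by keeping fresh clients waiting.

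Fairness in AoI scheduling has also been considered in [10]. Variances appear in [11], for the time between selections of a client, and in [12], for the delivery process of a node. These describe one client over time, rather than the disparity among clients in a round. The closest classical result is Kingman's theorem that first-come first-served minimizes the variance of waiting time [13]. There the mean does not depend on the discipline. Here the policy controls the mean as well.

We know of no earlier guarantee for AoI variance relative to the best causal matching. Our contributions are as follows.

- For extremely non-stationary channels, the worst-case ratio between the cumulative AoI variance of oldest-first matching and that of the fairest policy lies between $(M+1)/4$ and $(M+4)/4$.
- For stationary channels and large $M$, the worst-case ratio lies between $1+cM^{-3/2}$ and $1+CM^{-3/2}\log^6M$. Thus oldest-first matching is not always the fairest, and its worst-case loss is determined up to a polylogarithmic factor.
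- The upper bound persists in piecewise-stationary channels at an additive cost per breakpoint. If the channel order is unknown, the further cost is controlled by an ordinary bandit regret.

Section II describes the model. Section III formulates and transforms the problem. Section IV gives the bounds in each environment, Section V treats unknown channels, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Procedure of Channel Matching

We follow the communication model of [3], with $M\ge2$ clients and $N\ge M$ channels. Round $t$ has three steps.

- **(Step 1: Channel Scheduling)** The server selects $M$ channels. Until Section V, these are the $M$ channels with the highest success probabilities.
- **(Step 2: Channel Matching)** The server assigns the selected channels to the clients, one each.
- **(Step 3: Uploading)** If the channel of client $i$ is Good, then $a_i(t)=1$. Otherwise $a_i(t)=a_i(t-1)+1$. Initially $a_i(0)=1$.

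A *policy* is any causal, possibly randomized rule for Step 2. It may know all success probabilities, including future ones.

### B. Non-Stationary Wireless Network

Channel states are independent Bernoulli variables whose means are fixed in advance. In each round we number the channels so that $\mu_1(t)\ge\mu_2(t)\ge\cdots$, and write $q_n=1-\mu_n$.

In the *extremely non-stationary* setting the means are arbitrary. This includes every predetermined sequence of Good and Bad states. In the *piecewise-stationary* setting they are constant on each of $C_T$ intervals. In the *stationary* setting they are constant, and we put
$$p=\frac1M\sum_{n=1}^M\mu_n>0,\qquad \sigma=\frac1p,\qquad \Lambda=Mp .$$
Throughout, $c$ and $C$ denote positive absolute constants, and $f\lesssim g$ means $f\le Cg$.

## III. Problem Formulation and Staleness Analysis

### A. Problem Formulation

As in [3], the AoI variance of an age vector $a$ with average $\bar a$ is
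$$V(a)=\sum_i(a_i-\bar a)^2=\frac1M\sum_{i<j}(a_i-a_j)^2. \tag{1}$$
The function $\sqrt V$ is a seminorm bounded by the Euclidean norm, and
$$\max_i a_i\le\min_i a_i+\sqrt{2V(a)}. \tag{2}$$
For a policy $\pi$, define
$$\mathcal V^\pi(T)=\sum_{t=1}^T\mathbb E V(a(t)),\qquad v^\pi=\liminf_{T\to\infty}\mathcal V^\pi(T)/T .$$
We write $\mathcal V^*(T)$ and $v^*$ for these quantities under Algorithm 1, which is the rule of [3] with the priority given by age alone. Our goal is the smallest factor $\rho$ such that $\mathcal V^*\le\rho\,\mathcal V^\pi$, or $v^*\le\rho\,v^\pi$, for every $\pi$.

> **Algorithm 1: Oldest-First Matching (OFM)**
> 1. Keep the clients in a queue, oldest first.
> 2. Give channel $n$ to the client in position $n$.
> 3. After uploading, move the successful clients to the back, preserving the order within both groups.

### B. Staleness Analysis

Let $x_1(t)\ge\dots\ge x_M(t)$ and $y_1(t)\ge\dots\ge y_M(t)$ be the sorted ages under OFM and under $\pi$. Let $B_n(t)$ and $B'_n(t)$ indicate a failure of the $n$-th oldest client in round $t$ in the two systems. Put
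$$F_t(n)=\sum_{i\le n}B_i(t),\qquad F'_t(n)=\sum_{i\le n}B'_i(t).$$
We call $e_n=y_n-x_n$ the *excess* of the OFM client in position $n$. The next lemma adapts the sample-path arguments of [4], [5].

**Lemma 1.** *For arbitrary means, the two systems can be coupled so that $B(t)$ is independent of their joint past, $F_t\le F'_t$, and $F_t(M)=F'_t(M)$. Under this coupling, $e_M=0$, and $x_n=1$ if and only if $y_n=1$. The excess of an OFM client is zero at age 1 and does not decrease before its next success.*

*Proof:* Fix the past and the matching chosen by $\pi$. Suppose $i<j$ and position $i$ has the worse channel. Exchanging the two channels preserves the law of $B'_i+B'_j$. Given that this sum is 1, the exchange makes the failure no more likely to be at $i$. The exchange can therefore be coupled so that its only possible effect is to move a failure from $i$ to $j$. Finitely many exchanges sort the channels and produce $B(t)$.

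Both systems have equally many successes in each round, which gives the claims about age 1 and $e_M$. An OFM client that fails in position $n$ moves to position $j=F_t(n)$. Since $F'_t\ge F_t$, the client of $\pi$ that moves to position $j$ comes from some position $n'\le n$. Hence $y_j(t)\ge y_n(t-1)+1$, whereas $x_j(t)=x_n(t-1)+1$. ∎

**Remark 1:** In particular $x\le y$, so OFM minimizes the expectation of every symmetric non-decreasing function of the ages in every round.

Let $H_k(t)=\#\{n:x_n(t)>k\}$, and define $H'_k(t)$ from $y$ in the same way. For $k\le t$,
$$H_k(t)=F_t\circ\cdots\circ F_{t-k+1}(M), \tag{3}$$
and likewise for $H'_k$. Each map in (3) is non-decreasing and 1-Lipschitz.

In stationary channels $\mathbb EF_t(n)\le(1-p)n$, so $\mathbb EH_k\le M(1-p)^k$. When $H_k(t)=0$, the last $k$ rounds determine $x(t)$. Thus $x$ has a unique stationary version, and
$$v^*=\lim_t\mathbb EV(x(t))\le M\sum_{k\ge0}(2k+1)(1-p)^k\le2M\sigma^2. \tag{4}$$

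### C. Problem Transformation

Expanding (1) gives
$$V(y)-V(x)=2\sum_n(x_n-\bar x)e_n+V(e). \tag{5}$$
A policy can gain only by placing excess on clients younger than average. By Lemma 1, that excess stays with the client as it grows old. The problem is therefore to compare an early gain with a later loss.

## IV. Channel Matching in Non-Stationary Environments

### A. Matching in the Extremely Non-Stationary Environment

An adversary can erase the later loss by making all channels Good at once.

**Theorem 1.** *For every $\rho<(M+1)/4$, there are a channel sequence, a horizon $T$ and a fixed matching $\pi$ with $\mathcal V^*(T)>\rho\,\mathcal V^\pi(T)$. Conversely, for all means, all $T$ and all policies,*
$$\mathcal V^*(T)\le\frac{M+4}{4}\,\mathcal V^\pi(T).$$

*Proof:* Let $k=\lfloor M/2\rfloor$. Repeat the following period: one all-Good round, $\ell$ all-Bad rounds, $k$ rounds in which only channel 1 is Good, and $\ell$ all-Bad rounds.

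OFM serves $k$ different clients in the third phase, so its cost per period is at least $\ell^3k(M-k)/M$. A fixed matching serves only one, and its cost is at most $(\ell+k)^3(M-1)/M$. As $\ell\to\infty$, the ratio of these bounds tends to $\lfloor M^2/4\rfloor/(M-1)\ge(M+1)/4$.

For the converse, apply Lemma 1 and subtract $x_M=y_M$ from all ages. Then $0\le x\le y$ and $y_M=0$. Write $x=\min(x,\bar y)+(x-\bar y)_+$. The first vector has entries in $[0,\bar y]$, so
$$\sqrt{V(x)}\le\tfrac12\sqrt M\,\bar y+\|(y-\bar y)_+\|.$$
Since $V(y)\ge\bar y^2+\|(y-\bar y)_+\|^2$, Cauchy–Schwarz gives $V(x)\le(M/4+1)V(y)$. ∎

### B. Matching in the Piecewise-Stationary Environment

We first treat stationary channels, starting with the lower bound.

**Theorem 2.** *For all sufficiently large $M$, there are stationary channels with $v^*>0$ and a policy $\pi$ such that*
$$v^*\ge\bigl(1+cM^{-3/2}\bigr)\,v^\pi .$$

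*Proof:* See Appendix A.

Our main result shows that no channel configuration does much worse.

**Theorem 3.** *For every $M\ge2$, all stationary channels and every policy $\pi$,*
$$v^*\le\bigl(1+CM^{-3/2}\log^6M\bigr)\,v^\pi .$$
*If $p\ge CM^{-1/2}\log^2M$, the factor can be replaced by $1+CM^{-10}$.*

*Proof:* See Appendix B.

**Remark 2:** The exponent has an informal explanation. For the youngest clients, the gain and the loss in (5) can nearly cancel. The average age fluctuates by a relative amount $\theta\approx M^{-1/2}$, which sometimes tips the balance for clients of age below $\theta\sigma$. Delaying them creates total excess of order $\theta^2M\sigma$, and each unit gains about $\theta\sigma$. The result is a fraction $\theta^3$ of $M\sigma^2$. The main difficulty in Theorem 3 is to show that no policy can create more of this cheap excess.

**Remark 3:** Theorem 3 and Lemma 2 below give $v^\pi\gtrsim M(1-p)/p^2$ for every policy and large $M$. Hence cumulative AoI variance grows at least linearly on such stationary systems whenever $p<1$.

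We can now allow breakpoints.

**Theorem 4.** *Suppose the channels are stationary on each of $C_T$ intervals, with $p\ge p_0>0$ on each. Then every policy satisfies*
$$\mathcal V^*(T)\le\bigl(1+CM^{-3/2}\log^6M\bigr)\mathcal V^\pi(T)+C\,C_TM^7p_0^{-3}.$$

*Proof:* See Appendix C.

## V. Channel Matching with Unknown Channel Order

Without channel statistics, the server chooses an ordered list $k_1(t),\dots,k_M(t)$ of distinct channels from past feedback. It gives channel $k_n(t)$ to the $n$-th oldest client. Define the ranking regret by
$$\mathcal R_T=\sum_{t=1}^T\mathbb Ew(t),\qquad w(t)=\max_{n\le M}\sum_{j\le n}\bigl(\mu_j(t)-\mu_{k_j(t)}(t)\bigr).$$
The following transfer is in the spirit of [8], [9], which treat the average AoI.

**Theorem 5.** *If all $N$ means are always at least $\mu_0>0$, then the expected cumulative AoI and cumulative AoI variance of this scheme each exceed those of OFM by at most*
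$$C\bigl(1+\mathcal R_T\,\mu_0^{-3}\log^3(MT)\bigr).$$

*Proof:* First improve the selected channels to the best $M$, which only turns failures into successes. Then sort them as in Lemma 1. This gives $F_t\le F'_t$, and hence $x\le y$. Both per-round differences are therefore at most
$$\sum_n(y_n^2-x_n^2)=\sum_k(2k+1)(H'_k-H_k).$$
Given the past and the list, the mean of $H'_{k+1}(t)-H_{k+1}(t)$ is at most $w(t)+H'_k(t-1)-H_k(t-1)$. Thus $\sum_t\mathbb E[H'_k(t)-H_k(t)]\le k\mathcal R_T$.

Use this bound for $k\le4\mu_0^{-1}\log(MT)$. For larger $k\le T$ we have $\mathbb EH'_k\le M(1-\mu_0)^k\le M(MT)^{-4}$, and these terms contribute $O(1)$ in total. ∎

**Remark 4:** The quantity $\mathcal R_T$ is at most the regret of the combinatorial semi-bandit [14] in which position $j$ has reward weight $M+1-j$. For fixed $M,N,\mu_0$ and known $C_T=o(T)$, a simple method already gives $\mathcal R_T=o(T)$. Use blocks of length $T_0\approx\sqrt{T/C_T}$, sample each channel about $T_0^{2/3}$ times per block, and sort the estimates. The scheme then has sublinear AoI regret against OFM and asymptotically attains the fairness factor of Theorem 4.

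## VI. Conclusions

Oldest-first matching can lose a factor of about $M/4$ in AoI variance on arbitrary channel sequences. Its worst-case factor on stationary channels is only $1+M^{-3/2+o(1)}$, and rare breakpoints do not change this. A substantial conflict between freshness and fairness in a large system therefore requires non-stationarity.

A factor of $\log^6M$ remains between Theorems 2 and 3. Their constants are large, so they describe scaling rather than small systems. The comparison policies use the same $M$ best channels, and unequal client contributions are not treated.

## Appendix A: Proof of Theorem 2

Let $r=\lfloor\epsilon\sqrt M\rfloor$, where $\epsilon\le1/2$ is a small constant. Take $M-r$ channels with mean $\mu=1/M$ and $r$ channels with mean 0. A policy simply chooses the set $D$ of clients that receive the dead channels.

**A drift identity.** Put $q=1-\mu$, $\kappa=1-1/M$ and $\lambda=2q/(1+q)\in[1/2,1]$. Define
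$$g(a)=\kappa\left[\frac{\sum_ia_i^2}{\mu}-\frac{\sum_{i\ne j}a_ia_j}{(M-1)(1-q^2)}+\frac{\lambda q}{\mu^2}\sum_ia_i\right]\ge0 .$$
On a live channel, the next age has mean $1+qa_i$ and second moment $1+2qa_i+qa_i^2$. If all channels were live, the expected change of $g$ would therefore be $v_0-V(a)$, where $v_0$ does not depend on $a$.

A dead channel raises the two moments by $\mu a_i$ and $\mu(2a_i+a_i^2)$. The actual expected change is thus $v_0-V(a)+\kappa\Phi$, where
$$\Phi=\Bigl(1+\frac{\lambda}{M-1}\Bigr)\sum_{i\in D}a_i^2-\lambda\xi\sum_{i\in D}a_i-\frac{\mu\sum_{i\ne j\in D}a_ia_j}{(M-1)(1+q)},\qquad \xi=\frac{\sum_ia_i}{M-1}-M.$$
The last fraction in $\Phi$ lies between $0$ and $\sum_{i\in D}a_i^2$, so
$$-\lambda\xi\sum_{i\in D}a_i\le\Phi\le\Psi(D):=\sum_{i\in D}a_i(2a_i-\lambda\xi). \tag{6}$$
Summing the drift and using $g\ge0$ gives $v^\pi\le v_0+\kappa\limsup_t\mathbb E\Phi$ for every policy. Under OFM, $\mathbb Eg$ is bounded in time, so also $v^*\ge v_0+\kappa\liminf_t\mathbb E\Phi$.

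**Estimates valid for every policy.** Give each client an independent Bernoulli($\mu$) clock. The client succeeds when its clock rings and it is outside $D$. Let $\hat a_i\le a_i$ be its age if every ring counted, and define $\hat\xi\le\xi$ from $\hat a$.

As $t\to\infty$, the $\hat a_i$ become independent geometric variables of mean $M$. For large $M$ and then large $t$, their variances and the central limit theorem give
$$\|\hat\xi\|_2\lesssim\sqrt M,\qquad \mathbb P(\hat\xi\ge10\sqrt M)\ge2c_0, \tag{7}$$
where $c_0>0$ is absolute.

Let $R(t)$ be the $r$-th smallest age. Until $r$ distinct clients have succeeded in a window, each round offers at least $M-2r$ live trials to other clients. Hence $\mathbb P(R>k)\le\mathbb P(\mathrm{Bin}(k(M-2r),\mu)<r)$. This is at most $\exp(-k/16)$ for $k\ge4r$, so $\|R\|_2\lesssim r$.

**The cost of OFM.** Here $D$ consists of the $r$ youngest clients. If the last ring of client $i$ occurred in round $s$, then $a_i(t)-\hat a_i(t)\le R(s-1)$. The event that the last ring occurred at $s$ is independent of $R(s-1)$. Therefore $\|a_i-\hat a_i\|_2\lesssim r$ and $\|\xi\|_2\lesssim\sqrt M$. By (6),
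$$v^*\ge v_0-Cr^2\sqrt M. \tag{8}$$

**A fairer policy.** Let $\pi$ choose $D$ to minimize $\Psi(D)$. Comparison with the $r$ youngest clients shows that the minimum is at most $rR(2R+|\hat\xi|)$, whose mean is $O(r^2\sqrt M)$. If $\hat\xi\ge10\sqrt M$ and at least $r$ clients have ages in $(\sqrt M,2\sqrt M]$, the minimum is at most $-rM$.

The second condition holds with probability $1-o(1)$. Indeed, the number of successes in the corresponding rounds is binomial with mean $(1+o(1))\sqrt M$. The expected number of pairs of rings of a common clock in the last $2\sqrt M$ rounds is at most 2. With (7), we obtain
$$v^\pi\le v_0+Cr^2\sqrt M-\kappa c_0rM .$$
For small enough $\epsilon$, this and (8) give $v^*-v^\pi\gtrsim M^{3/2}$. Finally, $v^*\lesssim M^3$ by (4). ∎

## Appendix B: Proof of Theorem 3

Theorem 1 covers bounded $M$. We may therefore assume that $M$ exceeds a large absolute constant, that $p<1$, and that $v^\pi\le v^*$.

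### 1) Reduction to a stationary process

Record in each round the vectors $x,y,B,B'$ and the assignment of channels to positions chosen by $\pi$. Shift time by a uniform element of $\{1,\dots,T\}$, along horizons attaining $v^\pi$. The laws are tight by (2), since $y_M=x_M$.

A subsequential limit is a two-sided stationary process. It retains the recursions, the conditional laws of $B(t)$ and $B'(t)$, and the conclusions of Lemma 1. Moreover $\mathbb EV(x)=v^*$, and Fatou's lemma gives $\mathbb EV(y)\le v^\pi$. We work with this process. In particular,
$$\mathbb E\max_ne_n^2\le2\mathbb EV(e)\le8v^*. \tag{9}$$

Let $S_k=\mathbb EH_k/M$ and $S'_k=\mathbb EH'_k/M$. Every client of age $k+1$ had age $k$ one round earlier, so both sequences are convex. Both start with $1,\,1-p$. Together with (3), this gives
$$1-kp\le S_k\le(1-p)^k,\qquad S_{k+1}\le(1-p)S_k. \tag{10}$$
Hence the mean age $\alpha=\sum_{k\ge0}S_k$ lies in $[\sigma/2,\sigma]$.

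The excess of OFM client $i$ is a sum of increments $\Delta_{i,a}\ge0$, received on reaching ages $a\ge2$ since its last success. Define
$$|e|=\sum_ne_n,\qquad Z=\sum_{i,a}(a-2)\Delta_{i,a},\qquad \eta=M^{-10}v^*,\qquad \Gamma=\mathbb EZ+\mathbb EV(e)+\eta .$$
We use the following consequence of stationarity repeatedly. The expected contribution of all increments present in one round equals the expected lifetime contribution of the increments created in one round.

### 2) Regular rounds

Set
$$A=\lceil100\sigma\log M\rceil,\qquad\delta=\frac{1000\log M}{\sqrt M},\qquad\theta=\frac{\log^2M}{\sqrt M}.$$
Call a round *regular* if $x_1\le A$ and $|H_k-MS_k|\le\delta M$ for all $k$. In such a round, $\bar x\le\alpha+A\delta\le\alpha+C\theta\sigma$. Let $\mathcal B$ be the event that some round in $[t-A,t]$ is irregular. Outside $\mathcal B$, every increment present at time $t$ was created in a regular round.

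**Lemma 2.** *We have $\mathbb P(\mathcal B)\lesssim M^{-50}$ and $v^*\gtrsim M(1-p)\sigma^2$. Moreover,*
$$\mathbb E[(x_1+\sigma)^2;\ \mathcal B,\ x_1>1]\lesssim M^{-24}v^*,\qquad \mathbb E[(x_1+\sigma)|e|;\ \mathcal B]\lesssim\eta. \tag{11}$$

*Proof:* By (3), $H_k$ is a function of independent bits whose variances sum to at most $k\Lambda$, and each bit changes it by at most 1. Freedman's inequality [15], applied to the Doob martingale, gives
$$\mathbb P(|H_k-MS_k|\ge u)\le2\exp\Bigl(-\frac{u^2}{2k\Lambda+2u/3}\Bigr).$$
For $u=\delta M/2$ and $k\le2A$, this is at most $M^{-100}$.

Cover $[t-2A,t]$ by a grid of spacing $\lceil\sigma/M\rceil$, which has $O(M\log M)$ points. The count $H_{s'-s}(s')$ is monotone in each of $s$ and $s'$. Rounding them to the grid changes its mean by at most 4. A union bound over grid pairs therefore controls all counts with $k\le A$.

An age above $A$ requires a positive count for a grid pair $s<s'<t$ with $s'-s\ge0.9A$. Each such event has probability at most $M^{-89}$. If none occurs, the counts with $k>A$ vanish, and their means are below 1. Thus $\mathbb P(\mathcal B)\lesssim M^{-50}$. The same proof applies conditionally on $B_n(t)=1$, since one bit changes each count by at most 1.

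If $p\ge1/20$, then $v^*\ge\mathbb E[H_1(M-H_1)]/M\ge(1-p)(\Lambda-1)$. If $p<1/20$, then by (10) a regular round has at least $M/5$ ages at most $\lceil\sigma/4\rceil$, and at least $M/3$ ages above $\sigma/2$. Both cases give the bound on $v^*$.

Finally, $x_1(t)>1$ requires $B_n(t)=1$ for some $n$, and $\sum_nq_n=M(1-p)$. Conditionally on $B_n(t)=1$, we have $\mathbb Ex_1(t)^4\lesssim M\sigma^4$, because $x_1(t)\le x_1(t-1)+1$. Cauchy–Schwarz gives the first bound in (11). The second follows from Cauchy–Schwarz and (9), since $e\ne0$ implies $x_1>1$. ∎

### 3) The lifetime cost of an increment

For an OFM client in position $n$, let $\tau\ge1$ be the number of rounds until its next success. Put
$$u_n=\mathbb E_n\tau,\qquad b_n=\frac{\mathbb E_n[\tau(\tau+1)/2]}{u_n}.$$

**Lemma 3.** *Always $u_n\le4\sigma$. In a regular round, a client of age $a\ge2$ in position $n$ satisfies*
$$a-1+b_n-\alpha\ge\frac{a-2}{4}-C\delta\sigma. \tag{12}$$

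*Proof:* The channels with $\mu_j\ge p/2$ have total mean at least $\Lambda/2$. While the client is behind these positions, at least $\Lambda/2$ clients ahead of it succeed per round in expectation. There are fewer than $M$ clients ahead, so this phase lasts at most $2\sigma$ rounds in expectation. The remaining wait has mean at most $2\sigma$.

Next we show that
$$b_n\text{ is non-decreasing},\qquad b_n\ge\frac{W(n)}{n},\quad\text{where }W(n)=\sum_{j\le n}u_j. \tag{13}$$
Until the client succeeds, its position has the lower-triangular transition kernel $Q(n,j)=q_n\mathbb P(F_t(n-1)=j-1)$. Sums of independent Bernoulli variables are log-concave, so $F_t(n-1)$ increases with $n$ in likelihood-ratio order. Thus all $2\times2$ minors of $Q$ are non-negative. By Cauchy–Binet, the same holds for $Q^k$ (see [16]).

Given $\tau>k$, the position after $k$ rounds is therefore stochastically increasing in $n$. Since $q_j$ is non-decreasing, so is $\mathbb P_n(\tau>k+1\mid\tau>k)$. It follows that the distributions $\mathbb P_n(\tau>k)/u_n$ on $k\ge0$ increase in likelihood-ratio order. Their means are $b_n-1$, which proves the first part of (13).

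For the second part, let $\nu_j=1-\sum_{i\le n}Q(i,j)=\mathbb P(F_t(n)<j)\ge0$. Sum the first $n$ rows of the identities $(I-Q)u=\mathbf 1$ and $(I-Q)(b_ju_j)_j=u$. This yields
$$\sum_{j\le n}\nu_ju_j=n,\qquad\sum_{j\le n}\nu_ju_jb_j=W(n),$$
so $W(n)\le nb_n$.

If $a\ge(4\alpha-2)/3$, then (12) follows from $b_n\ge1$. Assume $a<(4\alpha-2)/3$. Convexity and (10) give $\alpha\le(a+1)/2+2\sigma S_a$. Hence $S_a\ge1/24$ and $H_a\ge M/48$.

A variable $X$ with $\mathbb P(X>k)=S_k$ has a non-increasing mass function. It is therefore uniform on $\{1,\dots,U\}$ for some random $U$ (Khinchine's representation). Conditioning on $X>a$ increases $U$ stochastically, so $\mathbb E[X-a\mid X>a]\ge\alpha-a/2$. Consequently,
$$\mathbb EW(H_a)=M\sum_{k\ge a}S_k\ge MS_a(\alpha-a/2).$$
The function $W$ is $4\sigma$-Lipschitz, and $\mathbb E|H_a-MS_a|\le2\delta M$. In a regular round we thus have $W(H_a)/H_a\ge\alpha-a/2-C\delta\sigma$. Since $n>H_a$, (13) proves (12). ∎

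An increment $\Delta$ created at age $a$ and position $n$ has expected lifetime contributions
$$\Delta u_n,\qquad\Delta u_n(a-2),\qquad\Delta u_n(a-1+b_n-\alpha)$$
to $|e|$, $Z$ and $\sum_j(x_j-\alpha)e_j$, respectively. Apply (12) to the increments created in regular rounds, and (11) to the rest. Since $\bar x\le\alpha+C\theta\sigma$ outside $\mathcal B$, identity (5) gives
$$\mathbb EV(y)-v^*\ge\tfrac12\Gamma-C\theta\sigma\,\mathbb E|e|-C\eta. \tag{14}$$
It remains to bound $\mathbb E|e|$ in terms of $\Gamma$.

### 4) Long pauses are costly

Let $C_0=160\cdot240^2$. Call an integer $K$ *admissible* if $\max(3,\delta\sigma)\le K\le\sigma/C_0$. For such $K$, set
$$m=\lceil4K\Lambda\rceil,\qquad h=240K,\qquad L(t)=y_{M-m+1}(t),\qquad\varphi(d)=d\,\mathbb 1\{d\ge h\}.$$
Then $\delta M\le K\Lambda$ and $m\le5K\Lambda\le M/8$. A large value of $L$ means that $\pi$ has served fewer than $m$ distinct clients for a long time.

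**Lemma 4.** *For admissible $K$, we have $m\sigma\,\mathbb E\varphi(L)\lesssim\Gamma$.*

*Proof:* For $M/8<n\le M/2$, let $D_n=y_n-y_{n+2m}$. In a regular round, $x_n-x_{n+2m}\le h/2$. Otherwise, with $k=x_{n+2m}$, we would have $H_k<n+2m$ and $H_{k+h/2}\ge n$. Then $S_{k+h/2}\ge1/10$, and (10) would give the contradiction
$$12K\Lambda\le M(S_k-S_{k+h/2})<2m+2\delta M\le12K\Lambda.$$
Thus $D_n\varphi(D_n)\le4(e_n-e_{n+2m})^2$ in regular rounds. In all rounds, $D_n^2\le2(e_n-e_{n+2m})^2+2(x_1-1)^2$. Since $\sum_n(e_n-e_{n+2m})^2\le4V(e)$, (11) yields
$$\mathbb E\sum_nD_n\varphi(D_n)\lesssim\Gamma. \tag{15}$$

Let $j(s,t)=H'_{t-s}(t)$, the number of clients that $\pi$ does not serve in rounds $s+1,\dots,t$. Then $D_n(t)$ counts the $s\le t$ with $n\le j(s,t)<n+2m$. Define $\ell(s)=\min\{k:j(s,s+k)\le M-m\}$. By stationarity, $\ell(s)$ has the same law as $L$.

Suppose $M/4\le j(s,t)\le M/2$. For each $s'$ with $s\le s'<s+\ell(s)$, we have $j(s,t)\le j(s',t)<j(s,t)+m$. All these $s'$ are counted in $D_n(t)$ for each of the $m$ indices $n\in(j(s,t)-m,\,j(s,t)]$. Hence
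$$\sum_nD_n\varphi(D_n)\ge m\sum_{s\le t}\varphi(\ell(s))\,\mathbb 1\{M/4\le j(s,t)\le M/2\}.$$
The right side has mean $m\,\mathbb E[\varphi(\ell(0))\,Y]$, where $Y$ is the number of $t$ with $M/4\le j(0,t)\le M/2$.

Reveal the transmissions of $\pi$ one at a time, until exactly $\lfloor M/2\rfloor$ clients remain unserved since time 0. At that moment $\ell(0)$ is known. The rest of that round and the next $\lfloor\sigma/10\rfloor-1$ rounds contain at most $M/10$ successes in expectation. With conditional probability at least $1/2$ they contain at most $M/5$, and then $Y\ge\lfloor\sigma/10\rfloor$. Combining this with (15) proves the lemma. ∎

### 5) The total excess

**Lemma 5.** *(a) For admissible $K$, $\mathbb E|e|\lesssim\Gamma/K+MK^2p$. (b) If $\delta\sigma\le1$, then $\mathbb E|e|\lesssim\Gamma$.*

*Proof of (a):* Let $K'=8h^2/K\le\sigma/20$. Count only increments created in regular rounds. Let $J$ and $J'$ be their expected totals per round at ages in $[2,K]$ and in $(K,K']$, respectively.

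In a regular round, a client of age at most $\sigma/20$ has position at least $0.9M$. By Markov's inequality, it reaches the front half within $\lfloor\sigma/20\rfloor$ rounds with probability at most $1/8$. In the back half, $\mu_n\le2p$. It therefore remains unserved for $\lfloor\sigma/20\rfloor$ rounds with probability at least $1/2$.

In particular, $\mathbb EZ\gtrsim K\sigma J'$. Using also $u_n\le4\sigma$ and (11), we obtain
$$\mathbb E|e|\le4\sigma J+C\Gamma/K, \tag{16}$$
$$\mathbb E\sum_{n:\,x_n\le2K}e_n\ge\frac{KJ}{2},\qquad \mathbb E\sum_{n:\,x_n\le K'}e_n\le K'J+\frac{C\Gamma}{\sigma}. \tag{17}$$

Put $d_k=M(S'_k-S_k)=\mathbb E\,\#\{n:x_n\le k<y_n\}$. The second bound in (17) also bounds $\sum_{k\le K'}d_k$. Hence some $k'\in(K'/2,K']$ has $d_{k'}\le2J+C\Gamma/(K\sigma)$.

By (10), $S_k\ge1-kp$ and $S_{k'}\le1-k'p+(k'p)^2/2$. Convexity of $S'$ therefore gives
$$d_k\le\frac{k}{k'}\Bigl(d_{k'}+\frac{M(k'p)^2}{2}\Bigr)\qquad(k\le k').$$
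Summing over $k<h$, and using $h^2/K'=K/8$,
$$\sum_{k<h}d_k\le\frac{KJ}{4}+\frac{C\Gamma}{\sigma}+CMK^3p^2. \tag{18}$$

In a regular round at most $m$ positions have $x_n\le2K$, and they all satisfy $y_n\le L$. If $L<h$, each has $e_n=\#\{k<h:x_n\le k<y_n\}$. Otherwise their total excess is at most $m\varphi(L)$. By (17), (11) and Lemma 4,
$$\frac{KJ}{2}\le\sum_{k<h}d_k+\frac{C\Gamma}{\sigma}.$$
With (18), this gives $\sigma J\lesssim\Gamma/K+MK^2p$. Now apply (16).

*Proof of (b):* Let $z$ be the number of zero entries of $e$. Since the entries are non-negative integers, (1) gives
$$V(e)\ge z|e|/M. \tag{19}$$
If $\sigma\le3C_0$, then $z\ge M-H_1\gtrsim M$ in regular rounds, and (b) follows from (19) and (11).

Otherwise $K=3$ is admissible, with $h=720$ and $m\ge12\Lambda$. Put $\beta=1/(2h)$ and $r=\lfloor\beta\sigma/h\rfloor\ge\beta^2\sigma$. Consider the rounds $s_j=t-jh$ for $0\le j<r$. Suppose that:

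- the event $\mathcal B$ does not occur;
- the rounds in $[t-rh,t]$ contain at most $(rh+1)\Lambda+\delta M$ successes;
- at least half of the $s_j$ have $L(s_j)<h$.

By Lemma 2 and the Freedman and Markov inequalities, these conditions fail with probability at most $CM^{-50}+2\mathbb P(L\ge h)$.

When $L(s_j)<h$, at least $12\Lambda$ clients of $\pi$ have age below $h$, and at most $2\Lambda$ have age 1. So at least $10\Lambda$ of them had age 2 at some time in $(s_j-h,s_j]$. By Lemma 1, $y_n=2$ implies $x_n=2$ and $e_n=0$. Thus OFM clients reach age 2 with zero excess on at least $5r\Lambda\ge5\beta^2M$ occasions in $(t-rh,t]$.

Discard the occasions followed by another success of the same client by time $t$. Their number is at most the number of successes in $[t-rh,t]$ minus the number $M-H_{rh+1}(t)$ of distinct clients served there. By (10), this difference is at most
$$\tfrac12M\bigl((rh+1)p\bigr)^2+2\delta M\le3\beta^2M.$$
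The remaining occasions belong to distinct clients. At time $t$, each has zero excess or contributes at least 1 to $Z$. Therefore $z+Z\ge2\beta^2M$. Markov's inequality and Lemma 4 now give
$$\mathbb P(z<\beta^2M)\lesssim\Gamma/M. \tag{20}$$

Always $|e|\le Z+hM+\sum_i\varphi(\Delta_{i,2})$. A regular round creates at most $m$ increments at age 2, each at most $L$. By Lemmas 2–4,
$$\mathbb E\sum_i\varphi(\Delta_{i,2})\le4\sigma m\,\mathbb E\varphi(L)+C\eta\lesssim\Gamma.$$
Use these bounds and (20) on the event $z<\beta^2M$, and use (19) on its complement. This proves (b). ∎

### 6) Completion of the proof

Let $c_1$ be a small absolute constant. If $\theta\sigma\le c_1$, then (14) and Lemma 5(b) give $v^\pi\ge v^*-C\eta$. This proves the second claim of the theorem, and the first claim in this range.

If $\theta\sigma>c_1$, take $K=\lceil C_2\theta\sigma\rceil$ for a sufficiently large absolute constant $C_2$. This $K$ is admissible for large $M$. Substitute Lemma 5(a) into (14). The term containing $\Gamma/K$ is absorbed by $\Gamma/2$, leaving
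$$v^\pi\ge v^*-C\theta^3M\sigma^2-C\eta .$$
Here $p<\theta/c_1\le1/2$, so $M\sigma^2\lesssim v^*$ by Lemma 2. Since $\theta^3=M^{-3/2}\log^6M$, the theorem follows. ∎

## Appendix C: Proof of Theorem 4

Consider one stationary interval of length $n$, with its own $p$, $\sigma$ and $v^*$. Number its rounds $1,\dots,n$.

**The cost of OFM.** Couple OFM with its stationary version using the same bits. After $j$ rounds they agree, outside an event of probability at most $M(1-p)^j$ that is independent of the initial ages. At the start of the interval, $\mathbb Ex_1^2\le2Mp_0^{-2}$. The cost of OFM on the interval is therefore at most
$$nv^*+\sum_{j\ge1}M^2(1-p)^j\,\mathbb E(x_1(0)+j)^2\le nv^*+CM^3p_0^{-3}. \tag{21}$$

**The cost of an arbitrary policy.** Let $\rho_M$ be the first factor in Theorem 3. We claim that, from any initial ages,
$$nv^*\le\rho_M(1+2M^{-2})\sum_{t\le n}\mathbb EV(a(t))+CM^7\sigma^3. \tag{22}$$

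We make three reductions. Replacing $a_i(t)$ by $\min(a_i(t),t+1)$ does not increase $V$, so assume that all initial ages are 1. By discarding final rounds with $\mathbb EV>v^*$, assume that $\mathbb EV(a(n))\le v^*$. Finally, assume $n>8\sqrt M\sigma$, since otherwise (22) follows from (4).

Every round has a success with probability at least $p$. Hence (2) gives $\mathbb E\max_ia_i(t)^2\le4\sigma^2+4\mathbb EV(a(t))$. Let $U_t$ be the event that some client is unserved in rounds $1,\dots,t$. Then
$$\mathbb P(U_t)\le\frac{4\sigma^2+4\mathbb EV(a(t))}{t^2},\qquad\mathbb P(U_n)\le\frac14. \tag{23}$$

Build an infinite-horizon policy from independent copies of this $n$-round block. Each copy acts as though all ages start at 1. Let $G_j$ be the largest true age at the start of block $j$, which is independent of that block. Then $G_{j+1}\le\max_ia_i(n)+G_j\mathbb 1_{U_n}$, so
$$\|G_{j+1}\|_2\le\sqrt{12M}\,\sigma+\tfrac12\|G_j\|_2 .$$
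Thus $\mathbb EG_j^2\le48M\sigma^2$ for all $j$.

Within a block, the true ages differ from $a(t)$ only on $U_t$, and by at most $G_j$ in each coordinate. By the seminorm property, the expected true variance is at most
$$(1+M^{-2})\,\mathbb EV(a(t))+96M^4\sigma^2\,\mathbb P(U_t).$$
Bound $\mathbb P(U_t)$ by 1 for $t\le20M^3\sigma$, and by (23) afterwards. Each block then costs at most $(1+2M^{-2})\sum_{t\le n}\mathbb EV(a(t))+CM^7\sigma^3$. Applying Theorem 3 to the repeated policy proves (22).

Combining (21) and (22), and summing over the $C_T$ intervals, proves the theorem. ∎
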